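\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Short Convergence Proofs for the Heavy Ball System and Method
for Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give short, self-contained proofs of the theorems of Lara,
Marcavillaca and Vuong on the exponential convergence of the damped
second-order gradient system, and on the linear convergence of the heavy ball
method, for strongly quasiconvex functions. The continuous system has two
energies whose derivatives can be read directly from the equation. Their sum is
bounded, term by term, by a multiple of its own dissipation, so there is no
parameter to tune and no mixed term to cancel. The discrete proof follows the
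same plan. The arguments cover every positive damping and an interval of
stepsizes larger than the original one.
\end{abstract}

\section{Introduction}

Let $h:\mathbb{R}^n\to\mathbb{R}$ be differentiable and strongly quasiconvex in
the sense of Polyak \cite{P}, with minimizer $\overline{x}$ and optimal value
$h^*$. Two classical ways of approaching $\overline{x}$ (see \cite{P2}) are the
dynamical system with damping $\alpha>0$,
\begin{equation}\label{ode}
 \left\{
 \begin{array}{l}
  \ddot{x}(t)+\alpha\dot{x}(t)+\nabla h(x(t))=0,\quad t>0,\\[1mm]
  x(0)=x_0,\quad \dot{x}(0)=v_0,
 \end{array}
 \right.
\end{equation}
and its discretization, the heavy ball method: choose
$x_0,x_1\in\mathbb{R}^n$ and set
\begin{equation}\label{hb}
 x_{k+1}=x_k+\theta(x_k-x_{k-1})-\beta\nabla h(x_k),~\forall~k\geq1.
\end{equation}

Lara, Marcavillaca and Vuong \cite{LMV} studied first- and second-order
gradient dynamics for these functions. In the first-order case the distance to
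$\overline{x}$ decreases, and their argument is already direct. Their main
convergence result concerns the second-order case and has two parts. (Numbering
and comments refer to the arXiv version of October 2024.) By
\cite[Theorem 23]{LMV}, a trajectory of \eqref{ode} and its function values
converge exponentially, with no Lipschitz condition on $\nabla h$, provided that
for some $\kappa>0$,
\begin{equation}\label{kappa}
 \langle\nabla h(x(t)),x(t)-\overline{x}\rangle\geq\kappa\,(h(x(t))-h^*),
 ~\forall~t>0.
\end{equation}
By \cite[Theorem 25]{LMV}, the iterates of \eqref{hb} and their function values
converge linearly when $\nabla h$ is $L$-Lipschitz, $0<\theta<1$ and
$0<\beta\leq(1-\theta^2)/L$.

The continuous proof in \cite{LMV} introduces a Lyapunov function with two free
parameters, prescribes a decay rate, expands a quadratic form in
$(x-\overline{x},\dot{x})$ and imposes a condition on each of its three
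coefficients. The later proofs in \cite[Theorem 5]{HLMV} and
\cite[Theorem 3.1]{GSH}, which also allow Hessian-driven damping, match
coefficients in the same way. All three arguments need an upper bound on
$\alpha$ (for \cite{LMV}, see Remark \ref{rem:cont}). In discrete time, the
shortest earlier argument known to us is that of Danilova, Kulakova and Polyak
\cite[Theorems 2 and 3]{DKP}. Like the proof in \cite{LMV}, it combines the
descent lemma, the square of the recursion and the Polyak-{\L}ojasiewicz
inequality. Neither argument gives a contraction at $\beta=(1-\theta^2)/L$.

Our first contribution is a proof of the continuous theorem, for all $\alpha>0$,
with no matching of coefficients: we add two exact energy identities and bound
each term of the sum by the dissipation. The second is a parallel proof of the
discrete theorem for all $0<\beta<2(1-\theta)/L$. It eliminates the gradient at
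the outset, and a single quantity then bounds the energy from above and its
decrease from below.

The ingredients have a history. Up to normalization, the sum of our two energies
is the Lyapunov function used for the Langevin equation by Mattingly, Stuart and
Higham \cite{MSH} (see also \cite{EGZ}). It also belongs to the family
considered in \cite{LMV}, for parameters which the conditions imposed there
exclude. Discrete energies made of a function value and a squared step, and the
bound $\beta<2(1-\theta)/L$, go back to \cite{ZK} (see also \cite{OCBP}), while
deducing a linear rate from descent and an error bound is the scheme of Luo and
Tseng \cite{LT}. What we offer is the short route from these ideas to the full
statements of \cite{LMV}.

Section \ref{sec:2} fixes the terminology. In Section \ref{sec:3}, we derive
from the definition all that we need about strongly quasiconvex functions. Both
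theorems are proved in Section \ref{sec:4}, where we also compare the explicit
rates.

\section{Preliminaries}\label{sec:2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm. A function $h:\mathbb{R}^n\to\mathbb{R}$ is strongly
quasiconvex with modulus $\gamma>0$ if, for all $x,y\in\mathbb{R}^n$ and
$s\in[0,1]$,
\begin{equation}\label{sqc}
 h(x+s(y-x))\leq\max\{h(x),h(y)\}-s(1-s)\frac{\gamma}{2}\|x-y\|^2.
\end{equation}

A trajectory is a solution of \eqref{ode} which is $C^1$ on $[0,+\infty[$ and
twice differentiable on $]0,+\infty[$. As in the two theorems of \cite{LMV},
exponential (resp. linear) convergence means an error of order
$\mathcal{O}(e^{-rt})$ with $r>0$ (resp. $\mathcal{O}(q^k)$ with $0<q<1$).

The only result that we quote is the descent lemma \cite[Lemma 1.2.3]{N}, which
is used in discrete time: if $\nabla h$ is $L$-Lipschitz, then
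\begin{equation}\label{descent}
 h(y)\leq h(x)+\langle\nabla h(x),y-x\rangle+\frac{L}{2}\|y-x\|^2,
 ~\forall~x,y\in\mathbb{R}^n.
\end{equation}

\section{Inequalities for Strongly Quasiconvex Functions}\label{sec:3}

The following facts are known (see \cite{VNC,Lara} and \cite[Section 2]{HLMV}).
We prove them in order to keep the argument self-contained.

\begin{proposition}\label{prop:basic}
 Let $h:\mathbb{R}^n\to\mathbb{R}$ be differentiable and strongly quasiconvex
 with modulus $\gamma>0$. Then $h$ has a unique minimizer $\overline{x}$ and,
 with $h^*:=h(\overline{x})$, every $x\in\mathbb{R}^n$ satisfies
 \begin{align}
  \frac{\gamma}{2}\|x-\overline{x}\|^2
  &\leq\langle\nabla h(x),x-\overline{x}\rangle,\label{secant}\\
  \frac{\gamma}{8}\|x-\overline{x}\|^2&\leq h(x)-h^*.\label{growth}
 \end{align}
\end{proposition}

\begin{proof}
 Let $h(y)\leq h(x)$. Subtracting $h(x)$ in \eqref{sqc}, dividing by $s$ and
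 letting $s\downarrow0$ gives
 $\frac{\gamma}{2}\|x-y\|^2\leq\langle\nabla h(x),x-y\rangle$. In particular,
 the closed set $\{y:h(y)\leq h(x)\}$ is bounded, so a minimizer $\overline{x}$
 exists, and $y=\overline{x}$ gives \eqref{secant}. For $y=\overline{x}$ and
 $s=\frac12$, the left-hand side of \eqref{sqc} is at least $h^*$. This gives
 \eqref{growth}, and hence uniqueness.
\end{proof}

\section{Second-Order Dynamics and the Heavy Ball Method}\label{sec:4}

\subsection{Continuous system}

The following statement contains \cite[Theorem 23]{LMV}.

\begin{theorem}\label{thm:cont}
 Let $h:\mathbb{R}^n\to\mathbb{R}$ be differentiable and strongly quasiconvex
 with modulus $\gamma>0$, let $\alpha>0$, and let $x(t)$ be a trajectory of
 \eqref{ode} satisfying \eqref{kappa}. Then $x(t)\to\overline{x}$ and
 $h(x(t))\to h^*$ exponentially. More precisely,
 \[
  \frac{\gamma}{8}\|x(t)-\overline{x}\|^2\leq h(x(t))-h^*
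  =\mathcal{O}\big(e^{-\alpha t/C}\big),\qquad
  C:=\max\Big\{\frac32,\ \frac{2}{\kappa}+\frac{2\alpha^2}{\gamma}\Big\}.
 \]
\end{theorem}

\begin{proof}
 Put $u:=x-\overline{x}$, $f:=h(x)-h^*$ and $p:=\langle\nabla h(x),u\rangle$.
 By \eqref{kappa} and \eqref{secant},
 \begin{equation}\label{byp}
  f\leq\frac{p}{\kappa},\qquad\|u\|^2\leq\frac{2p}{\gamma}.
 \end{equation}
 We have $\dot f=\langle\nabla h(x),\dot{x}\rangle$, and \eqref{ode} says that
 $\dot{x}+\alpha u$ has derivative $-\nabla h(x)$. Hence
 \[
  \frac{d}{dt}\Big(f+\frac12\|\dot{x}\|^2\Big)=-\alpha\|\dot{x}\|^2,\qquad
  \frac{d}{dt}\Big(f+\frac12\|\dot{x}+\alpha u\|^2\Big)=-\alpha p.
 \]
 Let $V$ be the sum of these two energies. By \eqref{byp},
 \[
  V\leq\frac32\|\dot{x}\|^2+2f+\alpha^2\|u\|^2
  \leq C\big(\|\dot{x}\|^2+p\big)=-\frac{C}{\alpha}\,\dot V.
 \]
 Thus $2f(t)\leq V(t)\leq V(0)e^{-\alpha t/C}$, and \eqref{growth} gives the
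 bound on the distance.
\end{proof}

The theorem is now proved. For the reader interested in constants, we also
recover the particular exponents of \cite{LMV,HLMV,GSH}. To this end, we adapt a
computation which is standard for strongly convex and strongly quasar-convex
functions (see \cite{S,HADR}), with an energy of the form used in \cite{HLMV}.

\begin{proposition}[Convergence rate]\label{prop:rate}
 In the setting of Theorem \ref{thm:cont}, write $\alpha=r+\mu$ with $r,\mu>0$.
 If $r\big(\frac1\kappa+\frac{\mu^2}{\gamma}\big)\leq\mu$, then
 $h(x(t))-h^*=\mathcal{O}(e^{-rt})$.
\end{proposition}

\begin{proof}
 Put $w:=\dot{x}+\mu u$ and $E:=f+\frac12\|w\|^2$. Then
 $\dot w=-r\dot{x}-\nabla h(x)$, and \eqref{byp} gives
 $\mu p\geq r(f+\frac12\|\mu u\|^2)$. Therefore,
 \[
  \dot E=-\mu p-r\langle w,\dot{x}\rangle
  \leq-r\Big(f+\frac12\|w-\dot{x}\|^2+\langle w,\dot{x}\rangle\Big)\leq-rE,
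 \]
 and $f(t)\leq E(0)e^{-rt}$.
\end{proof}

\begin{remark}\label{rem:cont}
 \begin{itemize}
  \item[$(i)$] The proof of \cite[Theorem 23]{LMV} discards a multiple of
  $\langle x-\overline{x},\dot{x}\rangle$ whose coefficient is nonpositive.
  Since this product has no fixed sign, the step requires the coefficient to
  vanish. The other conditions there allow this only when
  $\alpha^2\leq\gamma(\kappa+4)^2/(8\kappa)$, and the exponent is then
  $\alpha\kappa/(\kappa+4)$. For larger $\alpha$, the exponent
  $\sqrt{\gamma\kappa/8}$ given by \cite[Remark 24]{LMV} can fail. Indeed, take
  $h(x)=x^2/2$, $\gamma=1$, $\kappa=2$ and $\alpha=26/5$. Then $x(t)=e^{-t/5}$
  is a trajectory, and $h(x(t))$ decays with exponent $2/5<1/2$. Theorem
  \ref{thm:cont} shows that \cite[Theorem 23]{LMV} itself is true as stated.

  \item[$(ii)$] Proposition \ref{prop:rate} admits $r=\alpha\kappa/(\kappa+4)$
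  whenever $\alpha^2\leq3\gamma(\kappa+4)^2/(16\kappa)$, and
  $r=\alpha\kappa/(\kappa+2)$ whenever
  $\alpha^2\leq\gamma(\kappa+2)^2/(4\kappa)$. For system \eqref{ode}, the first
  choice gives the exponent of \cite{LMV,GSH} and the second gives that of
  \cite{HLMV}, each for a larger range of $\alpha$ than those proofs cover.
 \end{itemize}
\end{remark}

\subsection{Discrete system}

Since $1-\theta^2<2(1-\theta)$ for $\theta<1$, the next statement contains
\cite[Theorem 25]{LMV}, including the endpoint $\beta=(1-\theta^2)/L$.

\begin{theorem}\label{thm:disc}
 Let $h:\mathbb{R}^n\to\mathbb{R}$ be strongly quasiconvex with modulus
 $\gamma>0$ and have an $L$-Lipschitz gradient. If $0\leq\theta<1$ and
 $0<\beta<2(1-\theta)/L$, then the iterates of \eqref{hb} satisfy
 $x_k\to\overline{x}$ and $h(x_k)\to h^*$ linearly. More precisely,
 \[
  \frac{\gamma}{8}\|x_k-\overline{x}\|^2\leq h(x_k)-h^*=\mathcal{O}(q^k),
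  \qquad q:=1-\frac{1-\theta-\beta L/2}{1+8L/(\beta\gamma^2)}\in\,]0,1[.
 \]
\end{theorem}

\begin{proof}
 Put $f_k:=h(x_k)-h^*$, $d_k:=x_k-x_{k-1}$, $a:=1-\beta L/2\in\,]\theta,1[$ and
 \[
  V_k:=2\beta f_k+a\|d_k\|^2,\qquad D_k:=\|d_k\|^2+\|d_{k+1}\|^2.
 \]
 The method reads $\beta\nabla h(x_k)=\theta d_k-d_{k+1}$. So \eqref{descent}
 gives
 $2\beta(f_{k+1}-f_k)\leq2\theta\langle d_k,d_{k+1}\rangle-2a\|d_{k+1}\|^2$,
 and hence
 \[
  V_k-V_{k+1}\geq aD_k-2\theta\langle d_k,d_{k+1}\rangle\geq(a-\theta)D_k.
 \]
 By \eqref{descent} at $\overline{x}$, where the gradient vanishes, and by
 \eqref{secant} with the Cauchy-Schwarz inequality,
 \begin{equation}\label{eb}
  2f_k\leq L\|x_k-\overline{x}\|^2\leq\frac{4L}{\gamma^2}\|\nabla h(x_k)\|^2
  \leq\frac{8L}{\beta^2\gamma^2}D_k.
 \end{equation}
 Thus $V_k\leq(1+8L/(\beta\gamma^2))D_k$, and so $V_{k+1}\leq qV_k$. We conclude
 by $2\beta f_k\leq V_k$ and \eqref{growth}.
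\end{proof}

\begin{remark}
 The factor in \cite[Corollary 26]{LMV} is $1-\rho/\sigma$, with
 $\rho=\min\{\frac{\beta}{2},\frac{1-\beta L-\theta^2}{2\beta}\}$ and
 $\sigma=\max\{\frac{2L}{\gamma^2}+\beta,\frac1\beta\}$. It equals $1$ at
 $\beta=(1-\theta^2)/L$. For smaller $\beta$ it may be better than $q$, and it
 can be recovered by the argument of \cite{DKP}. Square the relation
 $d_{k+1}+\beta\nabla h(x_k)=\theta d_k$ and use \eqref{descent} and \eqref{eb}
 to get
 \[
  2\beta f_{k+1}+(1-\beta L)\|d_{k+1}\|^2
  \leq\Big(1-\frac{\beta\gamma^2}{4L}\Big)2\beta f_k+\theta^2\|d_k\|^2.
 \]
 This yields the factor
 $\max\{1-\frac{\beta\gamma^2}{4L},\frac{\theta^2}{1-\beta L}\}$, which is at
 most $1-\rho/\sigma$ because
 $\rho/\sigma\leq\min\{\frac{\beta\gamma^2}{4L},\frac{1-\beta L-\theta^2}{2}\}$.
\end{remark}

\section{Conclusions}

Both second-order theorems of \cite{LMV} follow from one comparison between an
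energy and its dissipation. In continuous time the dissipation is a multiple of
$\|\dot{x}\|^2+\langle\nabla h(x),x-\overline{x}\rangle$, and in discrete time
it controls two consecutive steps. Reading the rate from this comparison,
instead of prescribing it, removes the search for parameters. It also covers
large damping and the endpoint stepsize with no separate argument.

\end{document}
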